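\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{geometry}
\newcommand{\br}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\bldv}{\boldsymbol{v}}
\newcommand{\bldt}{\boldsymbol{T}}
\newcommand{\bldn}{\boldsymbol{N}}
\newcommand{\ou}{\overline{u}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\numberwithin{equation}{section}

\title{A Sharp Factor of Three in the Turning Rate for Tracking Environmental Boundaries with a One-Bit Sensor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Dubins robot senses only on which side of an unknown boundary it is. We prove that there is a deterministic strategy converging to every steady boundary, bounded or not, that has tangent discs of radius $R$ on both sides if and only if the minimal turning radius is at most $R/3$. For smooth moving boundaries slower than the robot, a timed relay converges exponentially if the maximal turning rate exceeds three times a bound on the rate needed to stay on the boundary. This convergence is local in general. It holds from any crossing angle if the boundary is slow enough and has tangent discs of three turning radii. The factor three cannot be reduced. With access to the field value and its rate of change, the corresponding factor is known to be one.
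\end{abstract}

\section{Introduction}
The subject of this paper is the problem of driving a mobile robot along the edge of an oil slick, a fire, an algal bloom, or a similar region. The edge is a level set of an unknown scalar field, and it may move and change shape. The robot senses the field only at its own location. Often all that can be extracted from the sensor is a single bit, which tells whether the robot is inside the region or outside it.

For richer sensors, the maneuverability needed for this mission is well understood. Building on the steady case \cite{MTS12}, Matveev, Hoy, Ovchinnikov, Anisimov, and Savkin \cite{Source,Auto15} computed the turning rate that keeps a constant-speed robot on a moving isoline. We call this rate the \emph{demand}. Under regularity assumptions, they showed that a robot measuring the field value and its time derivative converges to the isoline if its maximal turning rate exceeds the demand by any fixed margin. A sliding mode law fed by real-valued field readings alone was developed and tested at sea in \cite{Mell}.

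One-bit sensing underlies some of the earliest boundary tracking algorithms, which reverse the steering at each crossing \cite{Kemp,Hsieh}, possibly with a correction based on crossing times \cite{Jin}. As observed in \cite{Source}, such laws produce zigzag paths and come without convergence guarantees. Guarantees for a related task, sketching a static shape to a given tolerance by two robots, are given in \cite{Dani}. We know of no earlier result that decides whether the zigzag is a defect of particular algorithms or is forced by the sensor.

The closest work on the design side is the output feedback of Plestan et al.\ \cite{Plestan} and Estrada and Plestan \cite{Estrada}, which raises the gain of a relay for a short time after each change of sign of the output. Our law borrows this idea. Those papers give sufficient conditions on the gains for systems of relative degree two, and we claim no priority for the sufficiency of the factor three in the case of a double integrator. Such conditions say nothing about what other controllers can do. Nor do they cover a robot that meets a boundary at a large angle, where the control gain vanishes or changes sign.

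This paper shows that the price of one-bit sensing is a factor of three in the turning rate.
\begin{itemize}
\item If the maximal turning rate is less than three times the bound on the demand, every deterministic strategy fails on some smooth, steady, unbounded boundary. The error returns to a fixed positive level at arbitrarily late times, even after a perfect start (Theorem~\ref{th.neg}).
\item For steady boundaries with tangent discs of radius $R$ on both sides, tracking is possible if and only if the minimal turning radius is at most $R/3$. One law then works from every initial state, also in the case of equality (Theorem~\ref{th.steady}).
\item For smooth moving boundaries slower than the robot, any factor above three gives local exponential convergence, with robustness to sampling and sensor errors (Theorem~\ref{th.local}). For slow enough boundaries with tangent discs of three turning radii, the initial crossing angle is arbitrary (Theorem~\ref{th.slow}).
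\end{itemize}

The number three has a simple origin. Let the lateral accelerations of the robot and the boundary be limited by $\ou$ and $b$, and let the robot cross at relative speed $w$. If the boundary bends away from the robot, the gap grows to at least $w^2/(2(\ou-b))$. The boundary may then bend back, and the sensor does not notice. Even if the robot merely runs parallel to the former course of the boundary, the gap closes with acceleration $2b$. The next crossing has speed $w\sqrt{2b/(\ou-b)}$, which exceeds $w$ exactly when $\ou<3b$. The proofs show that no maneuver escapes this effect, and that the nonlinear geometry of a steady boundary adds no further obstacle.

\section{Problem Setup and the Control Algorithm}
The robot has position $\bldr=(x,y)$, heading $\theta$, and constant speed $v$:
\begin{equation}\label{model}
\dot x=v\cos\theta,\qquad \dot y=v\sin\theta,\qquad \dot\theta=u,\qquad |u|\le\ou .
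\end{equation}
Its minimal turning radius is $R_0:=v/\ou$. The unknown field $D(t,\bldr)$ is continuous, and the boundary $I(t):=\{\bldr: D(t,\bldr)=0\}$ is nonempty. Near its zero set, $D$ is continuously differentiable and its spatial gradient $\nabla D$ does not vanish. We put $d(t):=D(t,\bldr(t))$. The robot should converge to $I(t)$ and travel along it.

A \emph{one-bit strategy} is a causal map from measurable signals $Y:[0,\infty)\to\{-1,0,1\}$ to measurable controls with $|u|\le\ou$. Causality means that signals that agree on $[0,t]$ produce controls that agree almost everywhere on $[0,t]$. For each field under consideration, the loop closed by $Y=\sgn d$ must have a solution on $[0,\infty)$ that is unique on every finite interval. The map may depend on the initial state. Thus unlimited memory, exact self-localization, and continuous monitoring of the sensor are allowed.

The law that we propose needs only a timer and sampled readings $Y\in\{-1,1\}$. We say that the sensor has \emph{accuracy} $\ve\ge0$ if $Yd\ge-\ve$ at every reading, and that it is \emph{exact} if $\ve=0$. The parameters of the law are positive numbers $\tau_n,\Delta_n$, $n\ge0$, with $\sum\Delta_n=\infty$. Given a starting time $t_0$ and a sign $\sigma_0=\pm1$, put $\sigma_n:=(-1)^n\sigma_0$. In \emph{phase} $n$, that is, for $t_n\le t<t_{n+1}$,
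\begin{equation}\label{law}
u(t)=\begin{cases}\sigma_n\ou & \text{if } t-t_n<\tau_n,\\ \sigma_n\ou/3 & \text{if } t-t_n\ge\tau_n,\end{cases}
\end{equation}
where $t_{n+1}$ is the first of the instants $t_n+j\Delta_n$, $j=1,2,\dots$, at which $Y=\sigma_n$. So after each detected crossing, the robot turns back hard for a preset time and then gently until the next one. There are finitely many switchings on each finite interval.

We say that the law is \emph{started at a detected crossing} if the readings at $t_0-\Delta_{-1}$ and $t_0$ differ and $\sigma_0:=-Y(t_0)$. Here $\Delta_{-1}>0$ is one more parameter, and the motion before $t_0$ is any solution of \eqref{model}.

\section{Quantities Characterizing the Boundary}
Where $D$ is smooth enough and $\nabla D\ne0$, we use the following notations, mostly taken from \cite{Source}.
\begin{itemize}
\item $\rho:=\|\nabla D\|$ and $\bldn:=\nabla D/\rho$; the unit tangent $\bldt$ is $\bldn$ rotated clockwise through $\pi/2$.
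\item $\psi\in(-\pi,\pi]$ is the angle from $\bldt$ to the heading, so that $\dot\bldr=v(\bldt\cos\psi+\bldn\sin\psi)$.
\item $\lambda:=-D'_t/\rho$ is the front velocity of the isoline.
\item If $|\lambda|<v$, then $v_T:=\sqrt{v^2-\lambda^2}$, $g:=\rho v_T$, and $\bldv_*:=v_T\bldt+\lambda\bldn$. The last vector is the velocity of a robot that stays on the isoline with the larger field values to its left.
\item $Q(\bldv):=D''_{tt}+2\spr{\nabla D'_t}{\bldv}+\spr{D''\bldv}{\bldv}$, where $D''$ is the spatial Hessian.
\item $a:=-Q(\bldv_*)/g$ is the \emph{demand}.
\end{itemize}
Differentiation along \eqref{model} gives
\begin{equation}\label{deriv}
\dot d=\rho(v\sin\psi-\lambda),\qquad \ddot d=Q(\dot\bldr)+\rho\,u\,v\cos\psi .
\end{equation}
Hence a robot with velocity $\bldv_*$ stays on the isoline only if $u=a$. By \cite[Lemma~3.1]{Source}, $a=2\omega+\alpha/v_T+\varkappa v_T$, where $\omega,\alpha,\varkappa$ are the angular velocity, front acceleration, and curvature of the isoline. Thus $|a|\le\ou$ is the necessary condition of \cite[Proposition~4.1]{Source}. For a steady field, $a=v\varkappa$.

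\section{Assumptions and the Main Theoretical Results}
We begin with what cannot be done.

\begin{theorem}\label{th.neg}
Let $0<R<3R_0$. There is $c=c(R,R_0)>0$ with the following property. For every initial state and every one-bit strategy, there is $f\in C^\infty(\br)$ with $|f'|\le1$ and $|f''|\le1/R$ such that in the steady field $D=y-f(x)$,
$$
\limsup_{t\to\infty}|d(t)|\ge c .
$$
The function $f$ can be chosen to vanish on any prescribed bounded interval.
\end{theorem}

The last claim allows the robot to start on the boundary and tangentially to it. The demand of these fields is at most $b:=v/R$, and $R<3R_0$ means that $\ou<3b$. If also $R>R_0$, all these fields can be tracked from the measurements of $d$ and $\dot d$ by \cite[Theorem~4.1]{Source}. So the failure is due to the sensor alone.

The global results use a standard condition that limits the curvature and keeps different parts of the boundary apart.

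\begin{assumption}[tangent discs of radius $R$]\label{ass.disc}
For all $t$ and $\boldsymbol p\in I(t)$, the field $D(t,\cdot)$ is positive in the open disc of radius $R$ centered at $\boldsymbol p+R\bldn$ (the inner disc) and negative in that centered at $\boldsymbol p-R\bldn$ (the outer disc).
\end{assumption}

\begin{theorem}\label{th.steady}
A one-bit strategy that ensures $\operatorname{dist}(\bldr(t),I)\to0$ for every steady field satisfying Assumption~{\rm\ref{ass.disc}} exists if and only if $R\ge3R_0$.

If $R\ge3R_0$, this is achieved from every initial state by a fixed search path followed by the law \eqref{law} with an exact sensor, started at the first detected crossing. The parameters depend only on $v$ and $\ou$. Moreover, the angle between the heading and the tangent $\bldt$ at the nearest point of $I$ tends to zero.
\end{theorem}

For moving boundaries we impose uniform bounds similar to those in \cite{Source}.

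\begin{assumption}\label{ass.dyn}
There are positive constants $d_*,\rho_-,\rho_+,b_2,b$ and $\lambda_*<v$ such that $D$ is twice continuously differentiable near $\mathcal M:=\{(t,\bldr):|D(t,\bldr)|\le d_*\}$. In $\mathcal M$, its second derivatives in $(t,\bldr)$ are bounded by $b_2$ and
$$
\rho_-\le\rho\le\rho_+,\qquad |\lambda|\le\lambda_*,\qquad |a|\le b .
$$
\end{assumption}

By the \emph{data} we mean $v$, $\ou$, and these constants.

\begin{theorem}\label{th.local}
Let Assumption~{\rm\ref{ass.dyn}} hold and $\ou>3b$. There are positive numbers $\tau_0,\delta,\ve_0,C$ and $\nu\in(0,1)$, depending only on the data, with the following property. Suppose that
$$
(1-\nu)\tau_n\le\tau_{n+1}\le\tau_n,\qquad \sum\tau_n=\infty,\qquad \Delta_n=\delta\tau_n,
$$
that the sensor has accuracy $\ve\le\ve_0\inf_n\tau_n^2$, and that $|d|\le\ve_0$ and $\|\dot\bldr-\bldv_*\|\le\ve_0$ at time $t_0$. Then for either $\sigma_0$ and all $n$, the law \eqref{law} gives $t_{n+1}-t_n\le C\tau_n$ and
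\begin{equation}\label{est}
|d(t)|\le C\tau_n^2,\qquad \|\dot\bldr(t)-\bldv_*\|\le C\tau_n\qquad\text{for } t\in[t_n,t_{n+1}].
\end{equation}
In particular, if the sensor is exact and $\tau_n=\tau_0/(1+\nu n)$, both errors decay exponentially in $t$.
\end{theorem}

If $\ve$ is small and the sampling period cannot go below a small $\Delta$, one stops decreasing $\tau_n$ at $\max\{\Delta/\delta,\sqrt{\ve/\ve_0}\}$. By \eqref{est}, the ultimate error in $d$ is then $O(\ve+\Delta^2)$.

\begin{theorem}\label{th.slow}
Let Assumption~{\rm\ref{ass.dyn}} hold with $\ou>3b$, let Assumption~{\rm\ref{ass.disc}} hold with $R=3R_0$, and let the sensor be exact. There are $\lambda_0>0$ and parameters of the law \eqref{law}, depending only on the data, with the following property. If $|\lambda|\le\lambda_0$ on the boundary and the law is started at a detected crossing, at any angle, then $d$ and $\dot\bldr-\bldv_*$ tend to zero exponentially.
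\end{theorem}

\begin{remark}\rm
By Theorem~\ref{th.neg}, the condition $\ou>3b$ in Theorem~\ref{th.local} cannot be replaced by $\ou>\gamma b$ with $\gamma<3$, whatever one-bit strategy is used. Theorem~\ref{th.neg} concerns deterministic strategies and a sensor located at $\bldr$. It uses unbounded boundaries, which cannot be memorized lap by lap, and it puts no uniform bound on $f'''$. For moving boundaries, we do not settle the case $\ou=3b$ or the capture of a fast front from an arbitrary angle.
\end{remark}

\section{Some Particular Scenarios}
\subsection{Escorting a target with a proximity detector}
A target moves along a $C^2$ path $\bldr^0(t)$ with speed at most $v_0<v$ and acceleration at most $a_0$. The robot detects only whether the target is within the range $R$, and should orbit it at this range. Here $D=R-\|\bldr-\bldr^0\|$, and
$$
a=\frac1{v_T}\left(\spr{\ddot\bldr^0}{\bldn}+\frac{(v_T-\spr{\dot\bldr^0}{\bldt})^2}{\|\bldr-\bldr^0\|}\right),\qquad |\spr{\dot\bldr^0}{\bldt}|\le\sqrt{v_0^2-\lambda^2}\le\frac{v_0v_T}{v}.
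$$
Taking $d_*$ small, we see that Theorem~\ref{th.local} applies whenever
$$
\ou>3\left(\frac{a_0}{\sqrt{v^2-v_0^2}}+\frac{(v+v_0)^2}{vR}\right).
$$
The expression in parentheses is the bound from \cite[Remark~5.1]{Source}, where the range and its rate are measured. The inequality implies $R>3R_0$, so Theorem~\ref{th.slow} also applies if the target is slow enough.

\subsection{The perturbed double integrator}
The same threshold governs the basic model of second order sliding mode control,
\begin{equation}\label{di}
\ddot d=u-a(t),\qquad |u|\le\ou,\qquad |a(t)|\le b .
\end{equation}
One-bit strategies are defined as before, with piecewise constant disturbances in place of fields.

\begin{proposition}\label{prop.di}
If $\ou>3b$, then for every bounded set of initial states, the law \eqref{law} with an exact sensor and suitable parameters drives $(d,\dot d)$ to zero exponentially for all measurable $a$. If $\ou<3b$ and $d(0)=0\neq\dot d(0)$, then for every one-bit strategy some piecewise constant $a$ makes $d$ unbounded.
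\end{proposition}

The proof is given at the end of Section~\ref{sec.proofs}.

\section{Technical Facts Underlying the Proofs}
\subsection{Amplification of the crossing speed}
In the first lemma, $h$ is the gap to a boundary that keeps bending away from the robot. Subtracting $k(x-s)_+^2$, where $z_+:=\max\{z,0\}$, reverses the bend at $s$.

\begin{lemma}\label{lem.amp}
Let $0<m<2k$, $q:=\sqrt{m/(2k)}$, and $\eta:=q(1-q)/2$. Let $h$ have a Lipschitz derivative on $[0,\ell]$ and
$$
h(0)\ge0,\qquad h'(0)=w>0,\qquad h''\ge-m,\qquad h(\ell)<k\eta^2\ell^2 .
$$
Then there are $0<s<T<\ell$ with $T\ge w/m$ such that $\hat h(x):=h(x)-k(x-s)_+^2$ satisfies
$$
\hat h>0\ \text{ on }(0,T),\qquad \hat h(T)=0,\qquad -\hat h'(T)\ge w+k\eta T .
$$
\end{lemma}
\begin{proof}
Put $x_*:=w/m$. Let $\zeta(x):=qx$ for $x\le x_*$ and $\zeta(x):=qx_*+\eta(x-x_*)$ for $x\ge x_*$. For $x\le x_*$,
$$
h(x)\ge wx-mx^2/2\ge mx^2/2=k\zeta(x)^2 .
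$$
On the other hand, $h(\ell)<k\zeta(\ell)^2$ because $\zeta(x)\ge\eta x$. So $T:=\inf\{x: h(x)<k\zeta(x)^2\}$ lies in $[x_*,\ell)$. We have $h(T)=k\zeta(T)^2$, and comparison of the right derivatives gives $h'(T)\le2k\eta\zeta(T)$.

Put $s:=T-\zeta(T)$. The function $x-\zeta(x)$ strictly increases from zero. Hence $0<s<T$, and $(x-s)_+<\zeta(x)$ for $0<x<T$. It follows that $\hat h>0$ on $(0,T)$ and $\hat h(T)=0$. Finally,
$$
-\hat h'(T)\ge2k(1-\eta)\zeta(T)=2k(1-\eta)\big[(q-\eta)x_*+\eta T\big]\ge2kq^2x_*+k\eta T=w+k\eta T,
$$
since $(1-\eta)(q-\eta)\ge q-2\eta=q^2$ and $\eta\le1/2$.
\end{proof}

\subsection{One phase at a small crossing angle}
Let $U(s):=1$ for $s<1$ and $U(s):=1/3$ for $s\ge1$.

\begin{lemma}\label{lem.lin}
Let $0<m\le1/6$ and $\mu:=m/32$. Let $z$ have a Lipschitz derivative on $[0,S]$ and
$$
|z''+U|\le\tfrac13-m,\qquad z(0)\le\mu,\qquad -\mu\le z'(0)\le\tfrac23,\qquad z(S)\ge-\mu .
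$$
Then $S\le m^{-1/2}$ and $-z'(S)\le\frac23-\frac m4$.
\end{lemma}
\begin{proof}
With $\chi$ the indicator of $[0,1]$, we have
\begin{equation}\label{two}
m+\tfrac23\chi\ \le\ -z''\ \le\ \tfrac23-m+\tfrac23\chi .
\end{equation}
The left inequality gives $-\mu\le z(S)\le\mu+\frac13-mS^2/2$, whence $S^2\le1/m$. For any $p$, integration by parts gives
\begin{equation}\label{parts}
-(S-p)z'(S)=p\,z'(0)+z(0)-z(S)+\int_0^S(s-p)(-z'')\,ds .
\end{equation}
If $S\ge1$, take $p=S-1$, and use the left inequality of \eqref{two} for $s<p$ and the right one for $s>p$:
$$
-z'(S)\le\tfrac23p+2\mu-\tfrac12mp^2+\tfrac12\left(\tfrac23-m\right)+\tfrac23\left(\tfrac12-p\right)\le\tfrac23-\tfrac m2+2\mu .
$$
If $\frac14\le S<1$, take $p=0$ to get $-z'(S)\le8\mu+\frac12(\frac43-m)$. If $S<\frac14$, then $-z'(S)\le\mu+\frac13$ by \eqref{two}. Each of the three bounds is at most $\frac23-\frac m4$.
\end{proof}

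\begin{lemma}\label{lem.dyn}
Let Assumption~{\rm\ref{ass.dyn}} hold. While the robot is in $\mathcal M$, the functions $d,\dot d,g,\bldv_*$ are Lipschitz in time. If also $\cos\psi\ge0$, then
$$
\|\dot\bldr-\bldv_*\|\le C_1|\dot d|,\qquad |\ddot d-g(u-a)|\le C_1|\dot d| .
$$
All constants depend only on the data.
\end{lemma}
\begin{proof}
The first claim holds because the first and second derivatives of $D$ are bounded, whereas $\rho$ and $v_T$ are bounded away from zero. By \eqref{deriv}, $|v\sin\psi-\lambda|\le|\dot d|/\rho_-$. For $\cos\psi\ge0$,
$$
|v\cos\psi-v_T|=\frac{|v^2\sin^2\psi-\lambda^2|}{v\cos\psi+v_T}\le\frac{2v|\dot d|}{\rho_-v_T}.
$$
This proves the first inequality. Replacing $\dot\bldr$ by $\bldv_*$ in the formula \eqref{deriv} for $\ddot d$ produces $g(u-a)$, which gives the second one.
\end{proof}

\subsection{One phase at an arbitrary crossing angle}\label{sub.geo}
Here we choose units so that $v=\ou=1$, assume that the sensor is exact, and identify the plane with $\mathbb C$. Reflecting the plane and replacing $D$ by $-D$ changes the signs of $d,u,\psi,\lambda$ and preserves Assumption~\ref{ass.disc}. So it suffices to study a phase with $\sigma_n=1$. Let it start at the point $0$ with heading $-i$, and let $\tau_n=\tau$. After turning through the angle $\vp$, the robot has left normal $e^{i\vp}$ and position
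\begin{equation}\label{path}
P(\vp)=\begin{cases}1-e^{i\vp}&\text{if }\vp\le\tau,\\ Z-3e^{i\vp}&\text{if }\vp\ge\tau,\end{cases}\qquad Z:=1+2e^{i\tau}.
\end{equation}
If the robot starts on the boundary with $\psi=-w$ and returns to it at $P(\vp)$ with $\psi=w'$, then the inner disc of radius $3$ at the first point and the outer disc at the second have the centers
$$
A:=3e^{iw},\qquad B:=P(\vp)-3e^{i(\vp-w')} .
$$
For a steady boundary these discs are disjoint. This will force the crossing angle to decrease.

For $W\in(0,\pi]$, put $\tau(W):=\min\{\pi,3W/2\}$ and $\Phi(W):=\max\{F_1(\tau(W)),F_2(W)\}$, where
$$
F_1(\tau):=\frac\tau2+\arcsin\Big(\frac13\sin\frac\tau2\Big),\qquad
F_2(W):=2\arccos\Big(2-\sqrt{1+\sin^2(W/2)}\Big).
$$
Both $F_1$ and $F_2$ are continuous and increasing on $[0,\pi]$. We have $F_1(\tau)<2\tau/3$ because $\sin(\tau/2)<3\sin(\tau/6)$. We have $F_2(W)<W$ because $\sqrt{1+s^2}+\sqrt{1-s^2}<2$ for $0<s\le1$. Therefore
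\begin{equation}\label{contr}
0<\Phi(W)<W\qquad\text{for all }W\in(0,\pi].
\end{equation}

\begin{lemma}\label{lem.geo}
Let $W\in(0,\pi]$, $\tau=\tau(W)$, $w\in[0,W]$, and $\vp\ge0$. Suppose that $|P-A|\ge3$ on $[0,\vp]$. Then $\vp<\tau+\pi$. If in addition $w'\in[0,\pi]$, $|A-B|\ge6$, and $(\vp,w)\ne(0,\pi)$, then $w'\le\Phi(W)$.
\end{lemma}
\begin{proof}
The imaginary part of $(A-Z)e^{-i\tau}$ is $\sin\tau-3\sin(\tau-w)$, and it is nonpositive. This is clear if $\tau=\pi$. Otherwise $\tau-w\in[\tau/3,\tau]$, and on this interval the sine is at least $\min\{\sin(\tau/3),\sin\tau\}\ge\frac13\sin\tau$. Since $|Z|<3$, we can write
$$
A-Z=l\,e^{i(\tau-\gamma)},\qquad 0<l<6,\quad 0\le\gamma\le\pi .
$$
The point $P(\tau+\pi-\gamma)$ is at the distance $|3-l|<3$ from $A$. Hence
\begin{equation}\label{half}
\vp-\tau+\gamma<\pi,
\end{equation}
which proves the first claim. For the second one, consider three cases.

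\emph{Case $\vp=0$.} Then $|e^{iw}+e^{-iw'}|\ge2$, so $w+w'\in\{0,2\pi\}$. Since $w<\pi$, we get $w'=0$.

\emph{Case $0<\vp\le\tau$.} From $|A-B|\ge6$ we get $|B|\ge3$. With $s:=\sin(\vp/2)>0$,
$$
|B|^2=9+4s^2-12s\sin(w'-\vp/2),
$$
so $\sin(w'-\vp/2)\le s/3$. But $w'-\vp/2\le\pi-\vp/2$, and the sine exceeds $s/3$ on $(\arcsin(s/3),\pi-\vp/2]$. Hence $w'\le F_1(\vp)\le F_1(\tau)$.

\emph{Case $\vp>\tau$.} With $\kappa:=\cos(w'/2)\ge0$, we have $A-B=l e^{i(\tau-\gamma)}+6\kappa e^{i(\vp-w'/2)}$, and so
\begin{equation}\label{AB}
36\le l^2+36\kappa^2+12\,l\kappa\cos(\vp-\tau+\gamma-w'/2).
\end{equation}
Suppose that $\gamma\ge w'/2$. By \eqref{half}, the right-hand side of \eqref{AB} does not decrease when $\vp$ is replaced by $\tau$. Thus the previous case applies and gives $w'\le F_1(\tau)$.

Suppose that $\gamma<w'/2$. Then $\cos\gamma\ge\kappa$, and \eqref{AB} gives $l\ge6(1-\kappa)$. Since $A-1=e^{i\tau}(2+le^{-i\gamma})$ and $|A-1|^2=4+12\sin^2(w/2)$,
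$$
12\sin^2\frac w2=4l\cos\gamma+l^2\ge24\kappa(1-\kappa)+36(1-\kappa)^2=12\big[(2-\kappa)^2-1\big].
$$
This means that $w'\le F_2(w)\le F_2(W)$.
\end{proof}

Now we allow for sampling and for slow motion of the boundary. If the law is started at a detected crossing, then $\sigma_nd(t_n-\Delta_{n-1})\ge0\ge\sigma_nd(t_n)$ for every phase $n$ that begins. So there is $t_n^*\in[t_n-\Delta_{n-1},t_n]$ with
$$
d(t_n^*)=0,\qquad \sigma_n\dot d(t_n^*)\le0 .
$$
Fix such an instant and put $w_n:=|\psi(t_n^*)|$.

\begin{lemma}\label{lem.rob}
For all $W\in(0,\pi]$ and $W'>\Phi(W)$, there is $\delta>0$ with the following property. Let Assumption~{\rm\ref{ass.disc}} hold with $R=3$, let $|\lambda|\le\lambda_0$ on the boundary, and let
$$
w_n\le W,\qquad \tau_n=\tau(W),\qquad \Delta_{n-1},\Delta_n,\lambda_0\le\delta .
$$
If $W=\pi$, let also $\Delta_{n-1}\le\Delta_n^3$ and $\lambda_0\le\Delta_n^2$. Then phase $n$ ends and $w_{n+1}\le W'$.
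\end{lemma}
\begin{proof}
First note that if $D(t,\cdot)$ has a constant nonzero sign in a disc of radius $3$, then for $t'\ge t$, the field $D(t',\cdot)$ has this sign in the concentric disc of radius $3-\lambda_0(t'-t)$. Otherwise the boundary would have a first contact with a slightly smaller disc that shrinks slightly faster, and $|\lambda|>\lambda_0$ would hold there.

Suppose that there is a sequence of counterexamples with $\delta\to0$. Normalize each of them as in \eqref{path}; all limits below are taken along a subsequence. The position at $t_n^*$ tends to $0$. By \eqref{deriv}, $\sin\psi(t_n^*)\le\lambda_0$, and $|\psi(t_n^*)|\le W$. So the normal $\bldn$ at $t_n^*$ tends to $e^{iw}$ with some $w\in[0,W]$, and the center of the inner disc tends to $A$.

Let $\vp\in[0,\infty]$ be the limit of the total turning angle of the phase. At all samples before the last one, $d\le0$. By the first paragraph, $|P(\vp')-A|\ge3$ for all finite $\vp'\in[0,\vp]$. Lemma~\ref{lem.geo} gives $\vp<\tau+\pi$. Thus the phases eventually end, and their durations are bounded.

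Since $\sin\psi(t_{n+1}^*)\ge-\lambda_0$, the angle $\psi(t_{n+1}^*)$ tends modulo $2\pi$ to some $w'\in[0,\pi]$, and $w'\ge W'$ by the choice of the counterexamples. The outer disc at $t_{n+1}^*$ is disjoint from the inner disc at $t_n^*$ shrunk by $o(1)$. Hence $|A-B|\ge6$. This contradicts Lemma~\ref{lem.geo} unless $\vp=0$ and $w=W=\pi$.

In the remaining case, let $\tilde\vp\to0$ be the actual turning angle, and let $e^{i\tilde w}$, $\tilde w\to\pi$, be the actual normal at $t_n^*$. Then $\tilde\vp=t_{n+1}-t_n\ge\Delta_n$, and so $\sin\tilde w\ge-\lambda_0-\Delta_{n-1}\ge-2\tilde\vp^2$. With $s:=\sin(\tilde\vp/2)$,
$$
9-|P(\tilde\vp)+3e^{i\tilde w}|^2=12s\sin(\tilde w-\tilde\vp/2)-4s^2\ge(2-o(1))\tilde\vp^2 .
$$
The outer disc at $t_n^*$ is centered within $\tilde\vp^3$ of $-3e^{i\tilde w}$, and it has to be shrunk by only $O(\tilde\vp^3)$ up to time $t_{n+1}$. Therefore $d(t_{n+1})<0$, which contradicts the definition of $t_{n+1}$.
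\end{proof}

\section{Proofs of the Main Results}\label{sec.proofs}
\subsection{Proof of Theorem~\ref{th.neg}}
Since $R<3R_0$, we can choose $k<1/R$ and $\gamma\in(0,\pi/2)$ so that
$$
k<K<3k,\qquad\text{where } K:=\frac1{R_0\cos^3\gamma}.
$$
Put $m:=K-k\in(0,2k)$, take $\eta$ from Lemma~\ref{lem.amp}, and let
$$
\beta:=\frac12\sin\frac\gamma2,\qquad L:=\frac{\beta R}3,\qquad
c:=\min\left\{\frac{\beta\gamma R_0}4,\ \frac{k^2\eta^2L^2}{8(K+1/R)}\right\}.
$$
Let $\mathcal F$ be the set of $f\in C^\infty(\br)$ with compactly supported $f'$ such that $|f'|<\beta$ and $|f''|<1/R$. We identify $f$ with the field $y-f(x)$. Fix an initial state and a strategy. Uniqueness of the closed-loop solution gives the following \emph{substitution rule}: if two fields have equal signs along the trajectory generated by one of them on $[0,t)$, they generate the same trajectory on $[0,t]$.

\medskip\noindent
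{\bf Claim.} \emph{For all $f\in\mathcal F$, $X>0$, and $t_\circ\ge0$, there is $\tilde f\in\mathcal F$ equal to $f$ on $[-X,X]$ for which $|d(t)|\ge c$ at some $t\ge t_\circ$.}
\medskip

The Claim implies the theorem. Start with $f_0=0$ and any $X_0>0$. Given $f_j$ and $X_j$, obtain $f_{j+1}$ equal to $f_j$ on $[-X_j,X_j]$ and a time $s_j\ge j$ with $|d(s_j)|\ge c$. Put $X_{j+1}:=X_j+1+|x(0)|+vs_j$. The functions $f_j$ stabilize on every bounded interval, so their limit $f$ is smooth and obeys the required bounds. By the substitution rule, $f$ and $f_{j+1}$ generate the same trajectory up to $s_j$, for every $j$.

Suppose that the Claim fails. Enlarge $X$ so that $X>|x(0)|+vt_\circ$ and $f'$ is supported in $(-X,X)$. Let $\mathcal F_\circ$ consist of the members of $\mathcal F$ equal to $f$ on $[-X,X]$. They all generate the same trajectory up to $t_\circ$, and for all of them $|d|<c$ from $t_\circ$ on.

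\emph{Step 1: the paths are graphs.} Suppose that $|\sin\theta|>\sin\gamma$ at some $t\ge t_\circ$. On the next arc of length $\gamma R_0/2$, the function $\sin\theta$ keeps its sign and $|\sin\theta|\ge2\beta$. Then $d$ changes by at least $\beta\gamma R_0/2\ge2c$, which is impossible. So $|\cos\theta|\ge\cos\gamma$ for $t\ge t_\circ$, and the sign of $\cos\theta$ is the same for all of $\mathcal F_\circ$. We assume it positive; the other case is a mirror image.

For each $\tilde f\in\mathcal F_\circ$, the path after $t_\circ$ is thus a graph $y=p(x)$ over $[x(t_\circ),\infty)$, with $|p''|\le K$. The error $e:=p-\tilde f$ satisfies
\begin{equation}\label{err}
|e|<c,\qquad |e''|\le K+1/R .
\end{equation}

\emph{Step 2: a first deviation.} Call $\tilde f\in\mathcal F_\circ$ flat if $|\tilde f'|\le\beta/4$ on $[X,\infty)$. We show that $e(x_1)e'(x_1)>0$ for some flat $\tilde f$ and some $x_1>X$.

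Otherwise $|e|$ is nonincreasing on $[X,\infty)$ for every flat function. In particular, for $f$ itself, $\sgn e$ equals a constant $\sigma$ on some $[X',\infty)$, $X'\ge X$. If $\sigma\ne0$, take a flat $\tilde f$ that equals $f$ up to $X'$ and then passes monotonically to $f-2c\sigma$. By the substitution rule the path is unchanged, and so the error eventually exceeds $2c$, contrary to \eqref{err}. If $\sigma=0$, take any flat $\tilde f\ne f$ that equals $f$ up to $X'$. Its error vanishes at $X'$ and hence on $[X',\infty)$. The two runs then have the same signal $Y$ and thus the same path. But this path cannot coincide with two different graphs.

Take $\tilde f$ and $x_1$ as asserted, and let $\sigma:=\sgn e(x_1)$. Redefine $\tilde f$ to the right of $x_1$ so that $\tilde f''$ passes smoothly to $-\sigma k$ on a short interval $[x_1,\xi_0]$ and keeps this value on $[\xi_0,\xi_0+L]$. If the interval is short enough, then $|\tilde f'(\xi_0)|\le\beta/3$, and \eqref{err} ensures that $\sigma e(\xi_0)>0$ and $\sigma e'(\xi_0)>0$.

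Any smooth continuation over $[\xi_0,\xi_0+L]$ with second derivative less than $1/R$ in absolute value has slope at most $2\beta/3$ there. So it can be continued further to a member of $\mathcal F_\circ$. We do this here and after each modification below.

\emph{Step 3: amplification.} Suppose that $\tilde f\in\mathcal F_\circ$, $\xi\in[\xi_0,\xi_0+L/2]$, and $\sigma=\pm1$ satisfy
\begin{equation}\label{state}
\tilde f''=-\sigma k\ \text{ on }[\xi,\xi_0+L],\qquad \sigma e(\xi)\ge0,\qquad w:=\sigma e'(\xi)>0 .
\end{equation}
Put $h(x):=\sigma e(\xi+x)$ and $\ell:=\xi_0+L-\xi\ge L/2$. Then $h''\ge k-K=-m$ and $h(\ell)<c<k\eta^2\ell^2$. Take $s$ and $T$ from Lemma~\ref{lem.amp}, and let
$$
\hat f(x):=\tilde f(x)+\sigma k(x-\xi-s)_+^2,\qquad x\le\xi_0+L .
$$
The functions $\sigma(p-\tilde f)$ and $\sigma(p-\hat f)$ are both positive on $(\xi,\xi+T)$.

To remove the jump of $\hat f''$ at $\xi+s$, replace $\hat f$ by $\hat f+\chi(\hat f_\epsilon-\hat f)$. Here $\chi$ is a smooth cut-off with values in $[0,1]$, supported in $(\xi,\xi+T)$ and equal to $1$ near $\xi+s$, and $\hat f_\epsilon$ is a mollification. As $\epsilon\to0$, the change tends to zero in $C^1$, and on the support of $\chi$ the new second derivative is at most $k+o(1)<1/R$ in absolute value. For small $\epsilon$ the positivity is therefore preserved.

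By the substitution rule, the new boundary generates the same path up to the abscissa $\xi+T$. So \eqref{state} holds again, with $\xi+T$ in place of $\xi$, with $-\sigma$ in place of $\sigma$, and with a slope of at least $w+k\eta T$ in place of $w$.

Iterate this, starting from Step 2. We get points $\xi_j$ and slopes $w_j$ with
$$
w_j\ge w_0+k\eta(\xi_j-\xi_0),\qquad \xi_{j+1}-\xi_j\ge w_0/m .
$$
After finitely many steps $\xi_j>\xi_0+L/2$, so that $e(\xi_j)=0$ and $|e'(\xi_j)|>k\eta L/2$. By the second inequality in \eqref{err}, $|e|$ then reaches the value $(k\eta L/2)^2/(2(K+1/R))\ge c$. This contradicts the first inequality and proves the Claim. \qed

\begin{remark}\rm
No fixed quantizer with finitely many thresholds removes the obstruction. Its output is determined by $\sgn d$ when $|d|<c_Q$, for some $c_Q>0$. Wherever the proof compares readings at different field values, these values have the same sign and are less than $3c$ in absolute value. So Theorem~\ref{th.neg} holds for such a sensor with $\min\{c,c_Q/3\}$ in place of $c$.
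\end{remark}

\subsection{Proof of Theorem~\ref{th.steady}}
\emph{Necessity.} If $|f''|\le1/R$, any two points $\boldsymbol p,\boldsymbol q$ of the graph of $f$ satisfy $|\spr{\boldsymbol q-\boldsymbol p}{\bldn(\boldsymbol p)}|\le\|\boldsymbol q-\boldsymbol p\|^2/(2R)$ by Taylor's formula. So the fields of Theorem~\ref{th.neg} satisfy Assumption~\ref{ass.disc}. Since $|f'|\le1$, we have $\operatorname{dist}(\bldr,I)\ge|d|/\sqrt2$. Hence no strategy succeeds if $R<3R_0$.

\emph{Sufficiency.} Let $v=\ou=1$. Assumption~\ref{ass.disc} survives a decrease of $R$, so let $R=3$. Define $W_0:=\pi$ and $W_{j+1}:=(W_j+\Phi(W_j))/2$. By \eqref{contr} and continuity, $W_j$ decreases to zero. Let $\delta_j$ be given by Lemma~\ref{lem.rob} for $(W,W')=(W_j,W_{j+1})$. We may assume that $\delta_0\le1$ and that $\delta_j$ decreases to zero.

The robot first follows a fixed admissible path through all points of a unit square lattice, and reads the sensor with period $\Delta_{-1}:=\delta_1^3$. Every disc of radius $3$ contains a sampling point of this path, so the reading eventually changes. The law \eqref{law} is started at this detected crossing.

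We group its phases into stages. Stage $0$ is one phase, and stage $j\ge1$ consists of $\lceil1/\delta_{j+1}\rceil$ phases. In stage $j$ we take $\tau_n=\tau(W_j)$ and $\Delta_n=\delta_{j+1}$. Then $\sum\Delta_n=\infty$. By induction, Lemma~\ref{lem.rob} shows that every phase ends, and that $w_n\le W_j$ and $w_{n+1}\le W_{j+1}$ for each phase $n$ of stage $j$. So $w_n,\tau_n,\Delta_n\to0$ and $t_n\to\infty$.

Normalize phase $n$ as in \eqref{path}. The robot is always at the distance $3$ from the point $1+2e^{i\min\{\vp,\tau_n\}}$, which is within $2\tau_n$ of the point $3$. The inner disc at $t_n^*$ is centered within $3w_n+4\Delta_{n-1}$ of the point $3$. So the robot is within $2\tau_n+3w_n+4\Delta_{n-1}$ of a point where $D\ge0$. It is also within $\Delta_n$ of the latest sampling point, where $D\le0$. The segment between these two points meets $I$. Therefore $\operatorname{dist}(\bldr(t),I)\to0$.

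Under Assumption~\ref{ass.disc}, the signed distance to $I$ has a Lipschitz gradient within the distance $1$ from $I$, equal to $\bldn$ at the nearest point; see \cite[Section~4]{Fed}. Along the trajectory, its derivative is $\sin\hat\psi$, where $\hat\psi$ is the angle in the theorem. This derivative is eventually uniformly continuous, so it tends to zero by Barbalat's lemma. Since $\hat\psi$ is continuous modulo $2\pi$ and $|\hat\psi(t_n^*)|=w_n\to0$, we conclude that $\hat\psi\to0$. \qed

\subsection{Proof of Theorem~\ref{th.local}}
Put $m:=(1/3-b/\ou)/2$, $\mu:=m/32$, $\delta:=\mu/4$, and $S_*:=m^{-1/2}$. We choose $\tau_0$ and $\nu$ small, and then $\ve_0$ small. The constants in $O(\cdot)$ depend only on the data. In $\mathcal M$, $g$ lies between $g_-:=\rho_-\sqrt{v^2-\lambda_*^2}$ and $\rho_+v$. For phase $n$, define
$$
z_n(s):=-\frac{\sigma_n\,d(t_n+\tau_ns)}{g(t_n)\,\ou\,\tau_n^2}.
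$$
Let $\ve_0\le\delta^2g_-\ou$. Then the reading $-\sigma_n$ implies $z_n\ge-\delta^2$, and the reading $\sigma_n$ implies $z_n\le\delta^2$. We prove by induction that at $t_n$ the robot is in $\mathcal M$ and
\begin{equation}\label{ind}
\cos\psi(t_n)>0,\qquad -\delta^2\le z_n(0)\le\mu,\qquad -\mu\le z_n'(0)\le\tfrac23 .
\end{equation}
For $n=0$ this holds if $\ve_0$ is small, because $\dot d=\spr{\nabla D}{\dot\bldr-\bldv_*}$.

Assume \eqref{ind}, and consider the part of phase $n$ with $s\le S_*+1$. While the robot is in $\mathcal M$, Lemma~\ref{lem.dyn} gives
\begin{equation}\label{apriori}
\dot d=O(\tau_n),\qquad d=O(\tau_n^2),\qquad g=g(t_n)(1+O(\tau_n)).
\end{equation}
For small $\tau_0$ the robot therefore stays in $\mathcal M$. Also $\cos\psi$ stays positive, since $\cos\psi=0$ would imply $|\dot d|\ge\rho_-(v-\lambda_*)$. By Lemma~\ref{lem.dyn} again,
$$
|z_n''+U|\le b/\ou+O(\tau_n)\le\tfrac13-m .
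$$
In particular, $-\frac43\le z_n''<0$.

The samples are taken at $s=\delta,2\delta,\dots$. At a sample that does not end the phase, $z_n\ge-\delta^2\ge-\mu$, and so $s\le S_*$ by Lemma~\ref{lem.lin}. Hence the phase ends at some $S\le S_*+\delta$. This proves the bound on its duration. The estimates \eqref{est} follow from \eqref{apriori} and Lemma~\ref{lem.dyn}.

We have $z_n(S-\delta)\ge-\delta^2$ and $z_n(S)\le\delta^2$. Also $z_n'(S-\delta)\ge-\frac23$, by Lemma~\ref{lem.lin} or, if $S=\delta$, by \eqref{ind}. So
$$
z_n(S)\ge-\delta^2-\tfrac23\delta-\tfrac23\delta^2\ge-\delta .
$$
Concavity on $[S-\delta,S]$ and Lemma~\ref{lem.lin} on $[0,S]$ now give
$$
-2\delta\le-z_n'(S)\le\tfrac23-\tfrac m4 .
$$
By definition, $z_{n+1}'(0)=-\chi_1z_n'(S)$ and $z_{n+1}(0)=-\chi_2z_n(S)$, where
$$
0<\chi_j:=\frac{g(t_n)}{g(t_{n+1})}\Big(\frac{\tau_n}{\tau_{n+1}}\Big)^j\le\frac{1+O(\tau_0)}{(1-\nu)^2}\le1+\frac m4
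$$
for small $\tau_0$ and $\nu$. Thus $-\mu=-4\delta\le z_{n+1}'(0)\le\frac23$ and $z_{n+1}(0)\le2\delta\le\mu$. The reading at $t_{n+1}$ is $-\sigma_{n+1}$, so $z_{n+1}(0)\ge-\delta^2$. This completes the induction.

Finally, let $\tau_n=\tau_0/(1+\nu n)$. For $t$ in phase $n$, we have $t-t_0\le C\tau_0\big(1+\nu^{-1}\ln(1+\nu n)\big)$. Hence $\tau_n\le\tau_0\exp\big(\nu-\nu(t-t_0)/(C\tau_0)\big)$, and \eqref{est} gives exponential decay. \qed

\subsection{Proofs of Theorem~\ref{th.slow} and Proposition~\ref{prop.di}}
\begin{proof}[Proof of Theorem~{\rm\ref{th.slow}}]
Let $v=\ou=1$. Take $\ve_0$ from Theorem~\ref{th.local} and $W_j,\delta_j$ from the proof of Theorem~\ref{th.steady}. Choose $J\ge1$ with $W_J\le\ve_0/2$, and a small $\Delta\le\delta_J$. Put $\Delta_{-1}:=\Delta^3$ and $\lambda_0:=\Delta^2$. For $0\le n<J$, put $\tau_n:=\tau(W_n)$ and $\Delta_n:=\Delta$.

By Lemma~\ref{lem.rob}, these $J$ phases end and $w_J\le W_J$. At $t_J^*$ we have $d=0$ and $\|\dot\bldr-\bldv_*\|\le W_J+\arcsin\lambda_0$. By Lemma~\ref{lem.dyn}, at $t_J$ we have $d=O(\Delta)$ and $\|\dot\bldr-\bldv_*\|\le\ve_0/2+O(\Delta)$. For small $\Delta$, the initial conditions of Theorem~\ref{th.local} hold at $t_J$. From then on we use the parameters from the last claim of that theorem.
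\end{proof}

\begin{proof}[Proof of Proposition~{\rm\ref{prop.di}}]
Let $\ou>3b$. The proof of Theorem~\ref{th.local} applies with $g\equiv1$ and without the conditions on $\psi$ and $\mathcal M$. Now $|z_n''+U|\le b/\ou$ exactly, so $\tau_0$ need not be small. The inequalities for $z_0$ in \eqref{ind} hold on any bounded set of initial states if $\tau_0$ is large.

Let $\ou<3b$. Put $k:=b$ and pick $m\in(0,2b)$ with $m\ge\ou-b$. At a crossing with $\dot d=\sigma w$, $w>0$, set $a=-\sigma b$ and measure time from this crossing. Then $h:=\sigma d$ satisfies $\ddot h\ge-m$. If $h(\ell)\ge k\eta^2\ell^2$ for all $\ell$, then $d$ is unbounded. Otherwise Lemma~\ref{lem.amp} applies. Reversing the sign of $a$ at time $s$ leaves the readings, and hence the control, unchanged before time $T\ge w/m$. It produces a new crossing at $T$ with speed at least $(1+k\eta/m)w$.

If this step repeats forever, the switching times do not accumulate and the crossing speeds grow geometrically. Since $|\ddot d|\le\ou+b$, the function $d$ is then unbounded.
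\end{proof}

\begin{thebibliography}{99}
\bibitem{Dani} V.~Dani, A.~Islam, and J.~Saia. Boundary sketching with asymptotically optimal distance and rotation. In {\em Structural Information and Communication Complexity (SIROCCO)}, 2023.

\bibitem{Estrada} A.~Estrada and F.~Plestan. Second order sliding mode output feedback control: impulsive gain and extension with adaptation. In {\em Proc. IEEE Conference on Decision and Control}, Maui, 2012.

\bibitem{Fed} H.~Federer. Curvature measures. {\em Transactions of the American Mathematical Society}, 93:418--491, 1959.

\bibitem{Hsieh} C.~H. Hsieh, Z.~Jin, D.~Marthaler, B.~Q. Nguyen, D.~J. Tung, A.~L. Bertozzi, and R.~M. Murray. Experimental validation of an algorithm for cooperative boundary tracking. In {\em Proc. American Control Conference}, 2005.

\bibitem{Jin} Z.~Jin and A.~L. Bertozzi. Environmental boundary tracking and estimation using multiple autonomous vehicles. In {\em Proc. IEEE Conference on Decision and Control}, 2007.

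\bibitem{Kemp} M.~Kemp, A.~L. Bertozzi, and D.~Marthaler. Multi-UUV perimeter surveillance. In {\em Proc. IEEE/OES Autonomous Underwater Vehicles}, 2004.

\bibitem{Source} A.~S. Matveev, M.~C. Hoy, K.~S. Ovchinnikov, A.~M. Anisimov, and A.~V. Savkin. Proofs of technical results justifying and illustrating an algorithm of navigation for monitoring unsteady environmental boundaries. arXiv preprint, April 2015.

\bibitem{Auto15} A.~S. Matveev, M.~C. Hoy, K.~S. Ovchinnikov, A.~M. Anisimov, and A.~V. Savkin. Robot navigation for monitoring unsteady environmental boundaries without field gradient estimation. {\em Automatica}, 62, 2015.

\bibitem{MTS12} A.~S. Matveev, H.~Teimoori, and A.~V. Savkin. Method for tracking of environmental level sets by a unicycle-like vehicle. {\em Automatica}, 48, 2012.

\bibitem{Mell} C.~Mellucci, P.~P. Menon, C.~Edwards, and P.~G. Challenor. Environmental feature exploration with a single autonomous vehicle. {\em IEEE Transactions on Control Systems Technology}, published online 2019.

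\bibitem{Plestan} F.~Plestan, E.~Moulay, A.~Glumineau, and T.~Cheviron. Robust output feedback sampling control based on second-order sliding mode. {\em Automatica}, 46, 2010.
\end{thebibliography}
\end{document}
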